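# Lossless Look-ahead for Asynchronous Pipeline Parallel Optimization with Perturbed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous Pipeline Parallelism (PP) keeps every device busy, but it trains on stale gradients and so produces a different model from synchronous training. We show that the difference can be removed entirely if gradients are evaluated at randomly perturbed weights, using Gaussian noise or stochastic rounding. Our method sends microbatches at look-ahead points and resends those whose perturbed weights have to be revised. For every optimizer and every sequence of losses, its trajectory has **exactly the law of the synchronous run with the same perturbation**. For the discounted Nesterov method with bounded gradients, constant momentum and delay $\tau$, it completes $T\ge\tau$ steps in $\widetilde O(T+\tau T/H)$ expected time, where $H$ is an explicit horizon. Waiting for each gradient takes $(\tau+1)T$. With the momentum schedule $\gamma_t=(t-2)/t$ and all other parameters fixed, the expected time is $T+O(\log T)$. Neither bound needs convexity or smoothness. For constant momentum, Gaussian noise and worst-case losses in high dimension, we prove that the first bound is optimal up to logarithmic factors, and that without noise no algorithm gains more than a constant factor over waiting.

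## 1 Introduction

Pipeline Parallelism (PP) places consecutive layers of a network on different devices and streams microbatches through them. A gradient becomes available only after its microbatch has travelled to the last stage and back. Synchronous schedules such as GPipe (Huang et al., 2019) wait for it, so they need a large batch to keep the devices occupied. Asynchronous schedules such as PipeDream (Narayanan et al., 2019) continue with stale gradients, which changes the training dynamics.

Ajanthan et al. (2025) proposed to correct this staleness in the weight space. They use the look-ahead step of the Nesterov Accelerated Gradient (NAG) method and discount the gradient by $1-\gamma_t$, where $\gamma_t$ is the momentum coefficient. Their motivation is that such a correction should need slowly changing updates and nothing from the loss landscape. Their language modelling experiments support this view, but their analysis concerns a convergence rate on convex, smooth functions.

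A convergence rate cannot say whether asynchronous training produces the model that synchronous training would have produced. Two runs with the same rate may reach different minima, and on a nonconvex loss a small error in each step may grow exponentially. We therefore ask whether a full pipeline can reproduce a given synchronous optimizer *exactly*, with its batch size and hyperparameters unchanged.

We show that it can when the forward weights are randomly perturbed. If the look-ahead point is close to the true weights, a perturbation of one can be coupled to equal a perturbation of the other with high probability. The stale gradient is then an exactly valid fresh gradient. When the coupling fails, we resend that one microbatch and keep the pipeline running. The new answer may invalidate later microbatches, and we prove that this cascade dies out geometrically when recent gradients have little influence on the weights. The discount $1-\gamma_t$ supplies that property.

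Our contributions are the following:

- We give an asynchronous method that reproduces the perturbed synchronous run in law, for every optimizer and loss. With stochastic rounding, the two runs agree bit for bit (Proposition 1).
- We bound its running time for bounded gradients and optimizers that are Lipschitz in their past gradients (Theorem 1). For discounted NAG with $\gamma_t\to1$ and other parameters fixed, utilization tends to 100% (Corollary 1).
- For constant momentum, Gaussian noise and worst-case losses in high dimension, we prove a lower bound that matches up to logarithms. It covers all delay corrections, including gradient forecasting, and shows that noise is necessary (Theorem 2).

## 2 Preliminaries

We define the synchronous run to be reproduced and the pipeline that executes it, and then recall discounted NAG.

### 2.1 Problem Setup

Let $F_1,\dots,F_T:\mathbb R^N\to\mathbb R$ be the losses of the microbatches in training order. We write $\nabla F_t$ for the measurable map returned by backpropagation. An *optimizer* is any sequence of measurable maps $A_1,\dots,A_{T+1}$ from past gradients to weights. Random data and randomized optimizers are covered by conditioning on their randomness. The *synchronous run* is

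$$
x_t=A_t(g_1,\dots,g_{t-1}),\qquad y_t=\text{a perturbation of }x_t,\qquad g_t=\nabla F_t(y_t),\tag{1}
$$

with final weights $x_{T+1}$. We consider two perturbations of scale $\rho>0$, drawn independently at each step.

- **Gaussian noise:** $y_t=x_t+\rho Z_t$ with $Z_t\sim\mathcal N(0,I)$. Here $\|\cdot\|$ is the Euclidean norm.
- **Stochastic rounding:** $y_t=\rho\lfloor x_t/\rho+U_t\rfloor$ with $U_t$ uniform on $[0,1)^N$. Here $\|\cdot\|$ is the $\ell_1$ norm.

Exactness will need no assumptions. The running time depends on the following two.

**(A1)** Each $\nabla F_t$ has norm at most $G$ and is $L$-Lipschitz. We allow $L=\infty$, which imposes no smoothness.

**(A2)** There are $k_{t,s}\ge0$ such that $\|A_t(g)-A_t(g')\|\le\sum_{s<t}k_{t,s}\|g_s-g'_s\|$ for all sequences $g,g'$ with entries of norm at most $G$.

We write $L_\rho=\min\{L,\,2G/\rho\}$.

### 2.2 Pipeline Model

Time is measured in *ticks*. At each tick, an algorithm may send one query $(t,y)$, which is a forward and backward pass of microbatch $t$ at weights $y$. As in PipeDream, both passes use the same stashed weights. The answer $\nabla F_t(y)$ to a query sent at tick $i$ can be used from tick $i+\tau+1$ onwards. The integer $\tau\ge1$ is the largest delay over the stages, including communication. An output produced after $M$ ticks may use what is available at tick $M+1$. Optimizer arithmetic is not charged.

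Executing Eq. (1) by waiting for every gradient takes $(\tau+1)T$ ticks. Full utilization means $(1+o(1))T$ ticks.

### 2.3 Discounted Nesterov Method

Without delay, the method of Ajanthan et al. (2025) starts from $w_0=w_1$ and iterates

$$
d_t=\gamma_t(w_t-w_{t-1}),\qquad x_t=w_t+d_t,\qquad w_{t+1}=x_t-\eta(1-\gamma_t)g_t,\tag{2}
$$

with $\eta>0$ and $\gamma_t\in[0,1)$. Unrolling gives

$$
x_t=x_1-\sum_{s<t}k_{t,s}\,g_s,\qquad k_{t,s}=\eta(1-\gamma_s)\sum_{j=s}^{t}\prod_{i=s+1}^{j}\gamma_i.\tag{3}
$$

Thus (A2) holds. For constant momentum, $k_{t,s}=\eta(1-\gamma^{t-s+1})$, and $\gamma=0$ gives SGD.

## 3 Method

We predict future weights by running the optimizer with every missing gradient set to zero. For Eq. (2) with constant momentum, if the gradients from step $s$ onwards are missing, the prediction of $x_t$ is

$$
w_s+(1+\gamma+\dots+\gamma^{t-s})\,d_s.
$$

This is the Nesterov look-ahead extended over the delay. As gradients arrive, we revise the predictions while changing their perturbations as rarely as possible.

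### 3.1 Lossless Look-ahead for Delayed Gradients

Suppose $y$ is a perturbation of $x$, and $x$ is revised to $x'$. We *repair* $y$ as follows.

- For stochastic rounding, round $x'$ with the same $U_t$.
- For Gaussian noise, let $p_x$ be the density of $\mathcal N(x,\rho^2I)$. Keep $y$ with probability $\min\{1,p_{x'}(y)/p_x(y)\}$. Otherwise, reflect it in the hyperplane that bisects $x$ and $x'$. This is the reflection-maximal coupling (see Bou-Rabee et al., 2020).

The method works in rounds. Step $t$ is admitted in round $b(t)\ge1$, where $b$ is a fixed nondecreasing schedule that admits at most $\tau$ steps per round. Superscripts denote rounds, and $g_t^n=0$ for $n<b(t)$.

> **Lossless look-ahead.** In round $n=1,2,\dots$, do the following for every $t$ with $b(t)\le n$.
>
> 1. Compute $x_t^n=A_t(g_1^{n-2},\dots,g_{t-1}^{n-2})$.
> 2. If $b(t)=n$, draw a perturbation $y_t^n$ of $x_t^n$. Otherwise, obtain $y_t^n$ by repairing $y_t^{n-1}$ for the revision from $x_t^{n-1}$ to $x_t^n$.
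> 3. Send $(t,y_t^n)$ if $b(t)=n$ or $y_t^n\ne y_t^{n-1}$. Whether or not it is sent, write $g_t^n=\nabla F_t(y_t^n)$.
>
> A round with fewer than $\tau$ queries is padded to $\tau$ ticks. Stop on finding that two consecutive rounds after round $b(T)$ have nothing to send. Return the current $(x_t,y_t,g_t)_{t\le T}$ and $x_{T+1}=A_{T+1}(g_1,\dots,g_T)$.

Round $n-1$ lasts at least $\tau$ ticks, so the answers of round $n-2$ are available when round $n$ starts. The pipeline is not drained between rounds.

**Look-ahead as exact delay correction.** The quality of the predictions affects only the running time.

**Proposition 1.** *For every optimizer, loss sequence and admission schedule, lossless look-ahead terminates, and its output has the same joint law as the synchronous run in Eq. (1). With stochastic rounding and the same $U_1,\dots,U_T$, the two runs are identical.*

*Proof outline.* Every prediction of $x_t$ depends only on the randomness of earlier steps. Conditional on that randomness, each repair preserves the correct law of $y_t$. The steps stabilize in order, and their limit satisfies Eq. (1). See Appendix A.2. ∎

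**Running time analysis.** Define

$$
K_t=\sum_{s<t}k_{t,s}\,2^{b(s)-b(t)},\qquad r_t=\frac{4GK_t}{\rho},\qquad \varphi(r)=\min\{r,\ 2\log_2(1+r)\}.
$$

The quantity $GK_t$ measures how far recent gradients can move $x_t$ from its look-ahead point. Thus $r_t$ is the look-ahead error in units of the noise.

**Theorem 1.** *Assume (A1), (A2) and $4L_\rho K_t\le1$ for all $t\le T$. Then the expected number of ticks used by lossless look-ahead is at most*

$$
\tau\Big(b(T)+1+\varphi\big(2\textstyle\sum_{t\le T} r_t\big)\Big)+\displaystyle\sum_{t\le T}\varphi(r_t).
$$

*Proof outline.* A revision of size $\delta$ changes the gradient by at most $L_\rho\delta$ in expectation, even if $\nabla F_t$ is discontinuous. An induction then shows that step $t$ is resent $a$ rounds after admission with probability at most $r_t2^{-a}$. See Appendix A.3. ∎

For constant momentum, define the *horizon*

$$
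H_\rho=\max\left\{1,\ \frac1{\eta L_\rho},\ \frac1{\sqrt{\eta(1-\gamma)L_\rho}}\right\}.\tag{4}
$$

**Corollary 1.** *Under (A1), the synchronous run of Eq. (2) can be reproduced exactly within the following expected numbers of ticks.*

*(a) If $\gamma$ is constant and $r=16\eta G\tau\min\{1,(1-\gamma)\tau\}/\rho\le1/2$, then*

$$
(1+r)T+2\tau\big(1+\log_2(1+T)\big).
$$

*(b) If $\gamma$ is constant and $T\ge\tau$, then*

$$
O\!\left(\frac{\tau T}{H_\rho}+T\log\Big(2+\frac{G}{L\rho}\Big)+\tau\log(2T)\right).
$$

*(c) If $\gamma_t\to1$ and $\tau,\eta,G,\rho$ are fixed, then $T+o(T)$. For $\gamma_t=\max\{0,(t-2)/t\}$, this improves to $T+O(\log T)$.*

Part (c) uses the hypothesis and the schedule considered by Ajanthan et al. It shows that their look-ahead can be made an exact delay correction at vanishing relative cost, on any loss with bounded gradients.

Eq. (4) also explains the discount. Removing it replaces $\eta$ by $\eta/(1-\gamma)$, and the horizon then stays bounded as $\gamma\to1$. With the discount, it grows as $(1-\gamma)^{-1/2}$.

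**Size of the noise.** Suppose the microbatch losses are i.i.d. and Lipschitz with mean $f$. With Gaussian noise, Eq. (1) runs the optimizer on unbiased gradients of $x\mapsto\mathbb Ef(x+\rho Z)$. This function is within $\min\{G\rho\sqrt N,\,L\rho^2N/2\}$ of $f$.

Part (a) requires the noise in each coordinate to exceed the norm of the look-ahead error, which is demanding for a large model. For smooth losses, part (b) permits any $\rho>0$. Making the total noise $\rho\sqrt N$ as small as $\varepsilon$ then costs only a factor logarithmic in $N/\varepsilon$.

**Implementation details.** For coordinatewise optimizers, each stage replays its own slice of the weights. A Gaussian repair needs two inner products across stages, and a rounding repair needs one bit. All repairs in a round can share one reduction, whose latency is included in $\tau$. If an answer is late or lost, waiting or resending leaves the output unchanged.

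An admitted step can be retired once neither it nor any earlier step has been sent for two consecutive rounds. Suppose Theorem 1 applies with $h$ admissions per round and $r_t\le r$. Then a step of age at least $a\ge2$ is sent in the last two rounds with probability $O(hr2^{-a})$. The expected number of stored weight and gradient copies is therefore $O(h\log(2+hr))$.

Proposition 1 applies to NAdam (Dozat, 2016) without change. Consider NAdam without bias correction, with constant coefficients $\beta_1=\gamma\le\beta_2<1$ and stabilizer $\epsilon>0$. Appendix A.3 shows that Corollary 1(a) holds for it with $r=64\eta G\tau^2\sqrt{1-\gamma}/(\epsilon\rho)$.

### 3.2 Lower Bound

We now allow any randomized pipeline algorithm. Its answers may also contain the loss value and any higher derivatives that exist. It only has to approximate the law of the final weights.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Consider Eq. (2) with constant momentum, $x_1=0$ and Gaussian noise of scale $\rho\ge0$. Let $\Lambda=\log(3\tau T)$, and let $N$ be sufficiently large in terms of the other parameters. Suppose an algorithm's output is within total variation distance $1/4$ of $x_{T+1}$ for every loss sequence satisfying (A1). Then its worst-case expected number of ticks is at least:*

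*(a) $c\big(T+\tau T/H_{\rho\sqrt\Lambda}\big)$, if $\rho>0$ and $T\ge\tau$;*

*(b) $mT/4$, if $L<\infty$ and the integer $1\le m\le\tau$ satisfies*

$$
\rho\sqrt\Lambda\le\frac{cG}{L}\min\Big\{1,\ \frac{c\,\eta(1-\gamma)L}{m}\Big\}^{m}.
$$

*Proof outline.* The losses push the weights along hidden directions. Each direction is visible only at points that have already moved along certain earlier ones. A chain of such directions forces many round trips, and a grid forces many passes. See Appendix A.4. ∎

Since $H_{\rho\sqrt\Lambda}\le\sqrt\Lambda\,H_\rho$, part (a) and Corollary 1(b) determine the optimal time in this setting:

$$
\widetilde\Theta\big(T+\tau T/H_\rho\big).
$$

The hidden factors are logarithmic in $T$ and $2+G/(L\rho)$. When $L\le2G/(\rho\sqrt\Lambda)$, the terms $\tau T/H$ in the two bounds agree up to a constant. In particular, gradient forecasting cannot improve on the look-ahead by more than these logarithmic factors in the worst case.

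Part (b) shows that the cost must grow as the noise vanishes. At $\rho=0$ it gives $\tau T/4$, so reproducing an unperturbed run is almost as slow as waiting, even for smooth losses.

## 4 Related Work

**Asynchronous data parallel methods.** Convergence under delay is well studied (Agarwal and Duchi, 2011; Stich and Karimireddy, 2019; Arjevani et al., 2020). Corrections include gradient forecasting (Zheng et al., 2017) and momentum look-ahead (Hakimi et al., 2019). Gürbüzbalaban et al. (2026) show that delayed NAG loses its $\sqrt\kappa$ acceleration. These works study the delayed trajectory, which differs from the synchronous one.

**Pipeline parallel methods.** Synchronous schedules (Huang et al., 2019; Qi et al., 2023) fill the pipeline using many microbatches per update. Asynchronous ones use weight stashing (Narayanan et al., 2019), learning rate discounting (Yang et al., 2021) or weight prediction (Guan et al., 2019). Recent analyses give convergence bounds for particular optimizers (Ilin and Richtárik, 2026; Jung et al., 2026; Zmushko et al., 2026). Colin et al. (2019) study the complexity of reaching a given accuracy in a pipeline and use randomized smoothing. To our knowledge, the complexity of reproducing a given optimizer has not been determined before.

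**Speculative and parallel-in-time methods.** Speculative decoding (Leviathan et al., 2023) preserves a target law by verifying drafts. De Bortoli et al. (2025) and Hu et al. (2025) extend it to diffusions using reflection couplings. These schemes discard the draft after its first rejection, which in a pipeline costs a whole round trip. McEntire (2026) studies weight prediction with an acceptance test empirically. Carmon et al. (2023) reweight Gaussian queries to obtain unbiased gradients at nearby points, which preserves the mean of a gradient but not its law.

The closest idea to ours is that of Liu and Yin (2022), who simulate single-site Markov dynamics exactly by fixed-point iteration with coupled randomness. Grazzi and Zanella (2025) use Picard iteration for Metropolis chains, and Shih et al. (2023) use it for approximate diffusion sampling. Optimistic execution with repair goes back to Jefferson (1985). We add a streaming version for optimizers with memory, a bound on repeated work that allows full utilization, and matching lower bounds. The latter use hidden random directions and gated chains in the tradition of Nemirovski (1994) and Carmon et al. (2020).

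## 5 Conclusion

With perturbed forward weights, an asynchronous pipeline can reproduce synchronous training exactly. For bounded gradients, the cost is controlled by the look-ahead error, and the discounted Nesterov method makes that error small. For constant momentum and Gaussian noise, our running time is optimal up to logarithms.

The lower bounds concern worst-case microbatch sequences in high dimension, and i.i.d. data may permit longer horizons. We have not run experiments, so it remains open how much noise and repeated work language model training would need.

## Appendix A: Theoretical Analysis

### A.1 Repairing a Perturbation

**Lemma 1.** *Let $x^0,x^1,\dots$ be fixed points. Let $y^0$ be a perturbation of $x^0$, and obtain $y^1,y^2,\dots$ by successive repairs. Then each $y^n$ has the law of a perturbation of $x^n$, and*

$$
\mathbb P(y^n\ne y^{n-1})\le\frac{\|x^n-x^{n-1}\|}{\rho},\qquad \mathbb E\|y^n-y^{n-1}\|=\|x^n-x^{n-1}\|.
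$$

*Proof.* Consider one repair from $(x,y)$ to $(x',y')$. If $x=x'$, nothing changes.

For rounding, the law is correct by definition. In each coordinate, rounding with a common $U$ is monotone and unbiased, so $\mathbb E|y'_i-y_i|=|x'_i-x_i|$. Summing gives the identity. Any change has norm at least $\rho$, so Markov's inequality gives the probability bound.

For Gaussian noise, assume inductively that $y$ has density $p_x$. The kept mass has density $\min\{p_x,p_{x'}\}$, and the rejected mass has density $(p_x-p_{x'})_+$. The reflection exchanges $p_x$ and $p_{x'}$, so it maps the rejected mass to $(p_{x'}-p_x)_+$. Hence $y'$ has density $p_{x'}$. The rejection probability is the total variation distance between the two Gaussians, which is at most $\|x'-x\|/(\sqrt{2\pi}\rho)$.

A rejected $y$ lies on the same side of the hyperplane as $x$. Thus $y'-y$ is always a nonnegative multiple of $x'-x$, and $\mathbb E\|y'-y\|=\|\mathbb E(y'-y)\|=\|x'-x\|$. ∎

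### A.2 Look-ahead as Exact Delay Correction

*Proof of Proposition 1.* First let the rounds continue forever. Let $\omega_t$ contain the randomness used to draw and repair $y_t$. The $\omega_t$ are independent. By induction on $t$, all $x_t^n$ are functions of $\omega_{<t}$, and all $y_t^n$ and $g_t^n$ are functions of $\omega_{\le t}$. Lemma 1 therefore applies to step $t$ conditionally on $\omega_{<t}$.

Next, $(x_t^n,y_t^n,g_t^n)$ is constant for $n\ge b(T)+2(t-1)$. This holds for $t=1$, since $x_1$ is fixed. If it holds for all earlier steps, then the arguments of $A_t$ are constant from round $b(T)+2(t-1)$ onwards. Later repairs leave $y_t$ unchanged, which completes the induction.

Denote the values in the deterministic round $b(T)+2T$ by $(x_t,y_t,g_t)$. They satisfy $x_t=A_t(g_1,\dots,g_{t-1})$ and $g_t=\nabla F_t(y_t)$. Given $\omega_{<t}$, which determines the earlier steps, $y_t$ is a perturbation of $x_t$. This is the law in Eq. (1). For rounding, $y_t=\rho\lfloor x_t/\rho+U_t\rfloor$, so the two runs solve the same deterministic recursion.

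Finally, suppose rounds $n-1$ and $n$, both after $b(T)$, have nothing to send. Then $g^n=g^{n-1}=g^{n-2}$, so $x^{n+1}=x^n$ and round $n+1$ has nothing to send either. By induction nothing changes again. The stopping rule is therefore eventually met, and it returns the limiting values. ∎

### A.3 Running Time Analysis

*Proof of Theorem 1.* We show by induction on $n$ that, for every $t$,

$$
\mathbb E\|g_t^n-g_t^{n-1}\|\le G\,2^{b(t)-n}.\tag{5}
$$

The left side is zero for $n<b(t)$ and at most $G$ for $n=b(t)$. For $n>b(t)$, (A2) and the induction hypothesis give

$$
\mathbb E\|x_t^n-x_t^{n-1}\|\le\sum_{s<t}k_{t,s}\,\mathbb E\|g_s^{n-2}-g_s^{n-3}\|\le4GK_t\,2^{b(t)-n}.\tag{6}
$$

By (A1), $\|g_t^n-g_t^{n-1}\|$ is at most $2G\,\mathbf 1\{y_t^n\ne y_t^{n-1}\}$. If $L<\infty$, it is also at most $L\|y_t^n-y_t^{n-1}\|$. Applying Lemma 1 conditionally on $\omega_{<t}$ yields

$$
\mathbb E\|g_t^n-g_t^{n-1}\|\le L_\rho\,\mathbb E\|x_t^n-x_t^{n-1}\|.
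$$

Together with Eq. (6) and $4L_\rho K_t\le1$, this proves Eq. (5). Lemma 1 and Eq. (6) also give

$$
\mathbb P(\text{step }t\text{ is sent in round }n)\le r_t\,2^{b(t)-n}\qquad\text{for }n>b(t).\tag{7}
$$

We use the inequality $\sum_{a\ge1}\min\{1,r2^{-a}\}\le\varphi(r)$. The sum is always at most $r$, which is at most $2\log_2(1+r)$ when $r\le2$. For $r>2$, the sum is at most $\log_2r+2\le2\log_2(1+r)$.

By Eq. (7), the expected number of repeated queries is therefore at most $\sum_t\varphi(r_t)$. Let $n^*$ be the last round that sends a query. For $i\ge1$, a union bound gives

$$
\mathbb P\big(n^*\ge b(T)+i\big)\le2^{1-i}\sum_tr_t,\qquad\text{so}\qquad\mathbb En^*\le b(T)+\varphi\Big(2\sum_tr_t\Big).
$$

The method stops at the start of round $n^*+2$. Each earlier round admits at most $\tau$ steps, so it lasts at most $\tau$ ticks plus its number of repeated queries. Summing over these $n^*+1$ rounds proves the theorem. ∎

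*Proof of Corollary 1.* Take $b(t)=\lceil t/h\rceil$ for an integer $1\le h\le\tau$. Then $b(t)-b(s)\ge\lfloor(t-s)/h\rfloor$. At most $h$ lags $\ell$ have $\lfloor\ell/h\rfloor=i$, and each of them has $\ell+1\le(i+1)h$. Hence

$$
\sum_{\ell\ge1}2^{-\lfloor\ell/h\rfloor}\le2h,\qquad\sum_{\ell\ge1}(\ell+1)2^{-\lfloor\ell/h\rfloor}\le4h^2.\tag{8}
$$

For constant momentum, $k_{t,s}\le\eta\min\{1,(1-\gamma)(t-s+1)\}$, so

$$
K_t\le4\psi(h),\qquad\text{where }\ \psi(h)=\eta h\min\{1,(1-\gamma)h\}.\tag{9}
$$

(a) Take $h=\tau$. Then $r_t\le r$ and $4L_\rho K_t\le2r\le1$. Apply Theorem 1 with $b(T)\le T/\tau+1$ and $2\sum_tr_t\le T$.

(b) If $H_\rho<16$, waiting for each gradient meets the bound. Otherwise take $h=\min\{\tau,\lfloor H_\rho/16\rfloor\}$. Eq. (4) gives $16L_\rho\psi(h)\le1$, so Theorem 1 applies. The claim follows from

$$
\frac\tau h\le1+\frac{32\tau}{H_\rho},\qquad r_t\le\frac{G}{L_\rho\rho}=\max\Big\{\frac G{L\rho},\frac12\Big\}.
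$$

(c) Execute the first $t_0$ steps by waiting. Conditional on them, the remaining steps form an optimizer with the same coefficients $k_{t,s}$. Admit these steps in blocks of $\tau$. Whatever $t_0$ is, Eq. (3) gives

$$
K_t\le\eta\sum_{\ell=1}^{t-1}(1-\gamma_{t-\ell})(\ell+1)2^{-\lfloor\ell/\tau\rfloor}.
$$

The right side tends to zero by dominated convergence. Choose $t_0$ so that it is at most $\rho/(8G)$ for all $t>t_0$. Theorem 1 then bounds the total expected time by

$$
T+\tau(t_0+2)+(2\tau+1)\sum_{t_0<t\le T}r_t=T+o(T).
$$

For $\gamma_t=\max\{0,(t-2)/t\}$ and $s\ge2$, the product in Eq. (3) equals $s(s-1)/(j(j-1))$. The sum telescopes to $k_{t,s}=2\eta(t-s+1)/t$, and $k_{t,1}=\eta$. By Eq. (8), $K_t\le8\eta\tau^2/t$, so $\sum_tr_t=O(\log T)$. ∎

**NAdam.** With $m_0=v_0=0$ and weight decay $\lambda\in[0,1/\eta]$, the coordinatewise update is

$$
m_j=\gamma m_{j-1}+(1-\gamma)g_j,\qquad v_j=\beta_2v_{j-1}+(1-\beta_2)g_j^2,
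$$

$$
x_{j+1}=(1-\eta\lambda)x_j-\eta\,\frac{a_j}{\sqrt{v_j}+\epsilon},\qquad a_j=\gamma m_j+(1-\gamma)g_j.
$$

The coefficient of $g_s$ in $a_j$ lies between $0$ and $2(1-\gamma)\gamma^{j-s}$. Since $\gamma\le\beta_2$, Cauchy–Schwarz gives $|a_j|\le2\sqrt{(1-\gamma)v_j/(1-\beta_2)}$.

Changing one coordinate of $g_s$ by $\delta$ changes $a_j$ by at most $2(1-\gamma)|\delta|$ and $\sqrt{v_j}$ by at most $\sqrt{1-\beta_2}\,|\delta|$. The ratio $a_j/(\sqrt{v_j}+\epsilon)$ therefore changes by at most

$$
\frac{2(1-\gamma)+2\sqrt{1-\gamma}}{\epsilon}\,|\delta|\le\frac{4\sqrt{1-\gamma}}{\epsilon}\,|\delta|.
$$

Summing over $s\le j<t$ proves (A2), in both norms, with $k_{t,s}=4\eta\sqrt{1-\gamma}\,(t-s)/\epsilon$. Eq. (8) gives $r_t\le64\eta G\tau^2\sqrt{1-\gamma}/(\epsilon\rho)$, and the proof of part (a) applies.

### A.4 Lower Bound

Both parts of Theorem 2 use one construction.

**Designs.** A *design* is a nonempty set of at most $\tau T$ indices $\alpha$. Each index has a nonempty set of steps $S_\alpha\subseteq\{1,\dots,T\}$, a set of parent indices, and positive numbers $G_\alpha$ and $D_\alpha\le W_\alpha$. We require:

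1. If $\beta$ is a parent of $\alpha$, then $\max S_\beta<\min S_\alpha$ and $D_\beta=W_\alpha$.
2. $G_\alpha\sum_{s\in S_\alpha}k_{t,s}\ge D_\alpha$ for $t=\max S_\alpha+1$.
3. $D_{\min}:=\min_\alpha D_\alpha\ge C_1\rho\sqrt\Lambda$, where $C_1=108$.

Put $\bar\rho=D_{\min}/(C_1\sqrt\Lambda)\ge\rho$ and $R=3\bar\rho\sqrt N$. Take $N$ large enough that

$$
N\ge2\tau T,\qquad\eta GT\le R/3,\qquad\max_\alpha W_\alpha\le R,\qquad\mathbb P\big(\max_t\|Z_t\|>2\sqrt N\big)\le1/16.
$$

**Losses.** Fix a smooth $\Psi:[0,\infty)\to[0,1]$ with $\Psi(0)=1$ and $\Psi=0$ on $[1/16,\infty)$. Fix a smooth nondecreasing $\Phi:\mathbb R\to\mathbb R$ whose derivative is compactly supported and equals $1$ on $[-2,2]$. Draw uniformly random orthonormal vectors $u_\alpha$, and define

$$
Q_\alpha(y)=\frac{1}{W_\alpha^2}\Big[(\|y\|-R)_+^2+\sum_{\beta\text{ parent of }\alpha}\big(W_\alpha/2-\langle u_\beta,y\rangle\big)_+^2\Big],
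$$

$$
f_\alpha(y)=-G_\alpha W_\alpha\,\Psi(Q_\alpha(y))\,\Phi\big(\langle u_\alpha,y\rangle/W_\alpha\big),\qquad F_t=\sum_{\alpha:\,t\in S_\alpha}f_\alpha.
$$

The bracket is a sum of squared distances to two convex sets. Hence $\nabla Q_\alpha$ is $4/W_\alpha^2$-Lipschitz, has norm at most $1/W_\alpha$ where $Q_\alpha\le1/16$, and vanishes where $Q_\alpha=0$. By the product rule, there is an absolute constant $C_0\ge1$ such that

$$
\|\nabla f_\alpha\|\le C_0G_\alpha,\qquad\operatorname{Lip}(\nabla f_\alpha)\le C_0G_\alpha/W_\alpha.\tag{10}
$$

**Known indices.** Initially no index is *known*. A query to microbatch $t$ at tick $i$ *discloses* every $\alpha$ with $t\in S_\alpha$ whose parents are all known at tick $i$. These indices are known from tick $i+\tau+1$ onwards.

**Lemma 2.** *Suppose the losses of a design satisfy (A1). Let $0\le M\le2\tau T$ be an integer such that, for every choice of queries, some index is unknown at tick $M+1$. Then any algorithm as in Theorem 2 takes at least $(M+1)/2$ expected ticks for some choice of the vectors $u_\alpha$.*

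*Proof.* Let $u$ be uniform on the unit sphere of a subspace of dimension $n\ge N/2$, and let $z$ be fixed with $\|z\|\le2R$. The standard spherical cap bound, $\mathbb P(|\langle u,e\rangle|\ge a)\le2e^{-na^2/2}$ for $\|e\|\le1$, gives

$$
\mathbb P\big(|\langle u,z\rangle|\ge D_{\min}/4\big)\le2\exp(-C_1^2\Lambda/2304)\le2(3\tau T)^{-5}.\tag{11}
$$

A union bound over at most $3\tau T$ points and $\tau T$ vectors thus costs less than $1/16$. Define

$$
\mathcal S=\{x:\ \|x\|\le R,\ \ \langle u_\alpha,x\rangle\ge D_\alpha\text{ for all }\alpha\}.
$$

*The synchronous run ends in $\mathcal S$.* Since $k_{t,s}\le\eta$, we always have $\|x_t\|\le\eta GT\le R/3$. By the choice of $N$ and Eq. (11), with probability at least $7/8$,

$$
\|y_t\|\le R\quad\text{and}\quad|\langle u_\alpha,y_t-x_t\rangle|<D_{\min}/4\qquad\text{for all }t,\alpha.
$$

On this event, we show by induction on $t$ that $\langle u_\alpha,x_t\rangle\ge D_\alpha$ whenever $t>\max S_\alpha$. By the induction hypothesis and requirement 1, every term $f_{\alpha'}$ of $F_s$ with $s<t$ has $Q_{\alpha'}(y_s)=0$. Its gradient at $y_s$ is therefore a multiple of $u_{\alpha'}$. Eq. (3) gives, for $t'\le t$,

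$$
\langle u_\alpha,x_{t'}\rangle=G_\alpha\sum_{s\in S_\alpha,\ s<t'}k_{t',s}\,\Phi'\big(\langle u_\alpha,y_s\rangle/W_\alpha\big).
$$

This is nonnegative and nondecreasing in $t'$, because $k_{t',s}$ is. If it reaches $D_\alpha$ at a step in $S_\alpha$, the claim follows. Otherwise $|\langle u_\alpha,y_s\rangle|\le2W_\alpha$ for all $s\in S_\alpha$. Every $\Phi'$ in the sum then equals $1$, and requirement 2 gives the claim.

Thus $\mathbb P(x_{T+1}\in\mathcal S)\ge7/8$. The total variation guarantee holds for each choice of the vectors, so the algorithm's output lies in $\mathcal S$ with probability at least $5/8$.

*An early output misses $\mathcal S$.* Consider an ideal experiment in which a query to microbatch $t$ is answered using only the terms $f_\alpha$ that it discloses. Let $z_i$ be the query point at tick $i\le M+1$, treating an output as the point of the following tick.

The point $z_i$ is determined by the algorithm's seed and the vectors known at tick $i$. Each index becomes known through a choice that depends only on the seed and previously known vectors. Conditional on this information, every unknown vector is therefore uniform on the unit sphere orthogonal to the known ones. By Eq. (11), with probability at least $15/16$, every $z_i$ with $\|z_i\|\le2R$ satisfies $|\langle u_\beta,z_i\rangle|<D_{\min}/4$ for all $\beta$ unknown at tick $i$.

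On this event, each omitted term has $Q_\alpha(z_i)>1/16$. Indeed, either $\|z_i\|>2R$, or an unknown parent has $\langle u_\beta,z_i\rangle<W_\alpha/4$. The omitted terms thus vanish in a neighbourhood of $z_i$, and the real and ideal experiments coincide. Since some index is still unknown, any output produced within $M$ ticks lies outside $\mathcal S$.

The algorithm therefore uses more than $M$ ticks with probability at least $5/8-1/16>1/2$. Averaging over the vectors proves the lemma. ∎

*Proof of Theorem 2(a).* First take $F_t(y)=\langle c_t,y\rangle$, with $c_t$ independent and uniform on the ball of radius $G$. Given these vectors, $x_{T+1}=-\sum_tk_{T+1,t}c_t$ is deterministic. The algorithm must output it with probability at least $3/4$. All the coefficients are positive, so doing this without querying every microbatch has probability zero. This gives a lower bound of $3T/4$.

For the delay term, put

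$$
L'=L_{\rho\sqrt\Lambda},\qquad H=H_{\rho\sqrt\Lambda},\qquad h=\lceil8C_0C_1H\rceil,\qquad J=\lfloor T/h\rfloor.
$$

If $J=0$, then $\tau T/h<\tau\le T$, and the bound above suffices. Otherwise use indices $j=1,\dots,J$. Index $j$ has steps $S_j=\{(j-1)h+1,\dots,jh\}$ and, if $j>1$, the single parent $j-1$. Set

$$
G_j=G/C_0,\qquad D_j=W_j=\max\{G/L,\ C_1\rho\sqrt\Lambda\}\le2C_1G/L'.
$$

Eq. (10) gives (A1), and requirements 1 and 3 are immediate. For requirement 2, use

$$
1-\gamma^{\ell+1}\ge\tfrac12\min\{1,(1-\gamma)\ell\}\ge\frac{\ell}{2h}\min\{1,(1-\gamma)h\}\qquad(1\le\ell\le h).
$$

With $\psi$ as in Eq. (9), summing gives $\sum_{s\in S_j}k_{jh+1,s}\ge\psi(h)/4$. Eq. (4) gives $\psi(H)\ge1/L'$, and $\psi(h)/h$ is nondecreasing. Hence $G_j\psi(h)/4\ge2C_1G/L'\ge D_j$, as required.

Index $j$ cannot be known before tick $j(\tau+1)+1$. Lemma 2 with $M=J(\tau+1)-1$ gives a lower bound of $J(\tau+1)/2\ge\tau T/(4h)$. Taking the larger of the two bounds proves (a). ∎

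*Proof of Theorem 2(b).* Use indices $(t,i)$ for $1\le t\le T$ and levels $1\le i\le m$. Index $(t,i)$ has the single step $t$. Its parents are all $(s,i-1)$ with $s<t$, and it has none if $i=1$. The parameters depend only on the level:

$$
\vartheta=\min\Big\{1,\frac{\eta(1-\gamma)L}{C_0m}\Big\},\qquad W_i=\frac GL\vartheta^{i-1},\qquad D_i=\vartheta W_i,\qquad G_i=\frac{LW_i}{C_0m}.
$$

Summing Eq. (10) over the $m$ levels gives (A1). Requirement 1 is immediate. Requirement 2 follows from $k_{t+1,t}\ge\eta(1-\gamma)$. Requirement 3 follows from the hypothesis if $c\le\min\{1/C_0,1/C_1\}$.

Divide the ticks into consecutive groups of $\tau+1$. Nothing first disclosed in a group is known within that group. By induction, the disclosed levels of each step form an initial segment. At the start of a group, let $\ell_t$ be the length of this segment for step $t$, and put $\mu_t=\min_{s<t}\ell_s$, with $\mu_1=m$.

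Queries to step $t$ in this group disclose no level above $\mu_t+1$. They therefore increase $\ell_t$ by at most

$$
1+(\mu_t-\ell_t)_+=1+\mu_t-\mu_{t+1}.
$$

At most $\tau+1$ steps are queried, and the nonnegative differences $\mu_t-\mu_{t+1}$ sum to at most $m$. Each group thus discloses at most $\tau+1+m\le2(\tau+1)$ new indices.

Every index known at tick $M+1$ was disclosed in the first $\lfloor M/(\tau+1)\rfloor$ groups, so at most $2M$ indices are known. For $M=\lceil mT/2\rceil-1$, this is fewer than all $mT$ indices. Lemma 2 gives the lower bound $mT/4$. ∎
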